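# Minimax Attitude Estimation under Second-Moment and Norm-Bounded Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the smallest attitude error that can be guaranteed from uncertain measurements of known, non-collinear vectors. We first constrain only the joint second moment of the errors, by an arbitrary compact convex budget. Biases, unknown correlations and dependence on the attitude are all allowed. The value $s^2$ of a convex program then gives the minimax risk over all estimators exactly, without linearization. The mean squared sine of the error angle, saturated at 90°, has minimax value $s^2$ if $s\le\sin45^\circ$. The mean error angle has minimax value $\arcsin s$ if $s\le\sin 9^\circ$. For rotation-invariant budgets, a suitably weighted Wahba estimator is minimax. For two vectors and any budget, a minimax estimate is computed from one $4\times4$ matrix inequality. We then impose a hard Euclidean bound on each error. For any number of vectors and $s<1$, Wahba's estimator with weights from a $3\times3$ semidefinite program has error at most $\arcsin s$, while no estimator guarantees less than $2\arcsin(s/\sqrt6)$. These bounds differ by less than 25% when $s\le\sin20^\circ$, and the upper bound is exact for two vectors.

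**Index Terms**

Attitude estimation, minimax estimation, robustness, optimal recovery, semidefinite programming

## I. Introduction

Spacecraft, aircraft and robots find their orientation by comparing directions measured on board with the same directions predicted by a model. The usual estimate solves Wahba's weighted least squares problem [1], for which fast algorithms exist [2]. Its statistical justification assumes independent zero-mean noise. In practice, biases, misalignments and field-model errors often dominate, and little is known about them beyond their size. The designer then needs to know what attitude accuracy can be guaranteed, and which estimator achieves it.

Ahmed, Kerrigan and Jaimoukha [3] approached this question by minimizing the worst least squares residual over boxes of errors. They bounded the inner maximum, added a regularization term, and gave a condition under which a semidefinite relaxation solves the resulting approximate problem. Convex methods for other fitting criteria on rotations have since been developed [4]–[7]. Optimality of a fit, however, does not imply optimality of the attitude error.

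Several methods bound that error. Uncertainty ellipsoids do so to first order [8], and perturbation bounds for the Procrustes problem do so at finite error levels [9], [10]. These do not compare against all estimators, while Cramér–Rao bounds [11] require a known noise law. Under hard bounds, any attitude consistent with the data is optimal within a factor of two, but finding one is a non-convex problem. Tang, Lasserre and Yang [12], extending [13], approach the Chebyshev center of the consistent set through an asymptotically convergent hierarchy of relaxations, solved for each data set. For *linear* models there is an extensive theory of exact and near minimaxity [14]–[17]. We know of no exact counterpart for attitude estimation at finite error levels.

In this paper we supply one. Theorem 1 gives the exact minimax risk for every convex budget on the second moments of the errors, in the ranges of $s$ stated in the abstract. Theorem 2 shows that Wahba's estimator, correctly weighted, attains this risk for rotation-invariant budgets. Theorem 3 gives a semidefinite construction for two vectors with an arbitrary budget. Theorem 4 treats hard Euclidean bounds. There, weights computed from the reference vectors and bounds alone are exactly optimal for two vectors. For any number of vectors they are optimal within the factor $\sqrt{3/2}\,\arcsin(s)/s$, provided $s<1$. For the boxes of [3], we lose a further factor of at most $\sqrt3$. Our criterion throughout is the attitude error, and we do not solve the residual problem of [3].

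The lower bounds use indistinguishable signals, as is standard in optimal recovery [14], [15]. The general upper bound uses Kirszbraun's extension argument [18], which has served before to construct stable inverses [19]. The two meet exactly because every chord of the rotation group is a tangent vector, whose length can be varied without changing its direction.

*Notation:* The Euclidean norm of a vector is $\|x\|$, and $[x]y=x\times y$. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$. For matrices, $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and $\|X\|_F$, $\|X\|_2$ are the Frobenius and spectral norms. The operator $\operatorname{vec}$ stacks columns, and $\|X\|_W^2=\operatorname{vec}(X)^TW\operatorname{vec}(X)$ for $W\succeq0$. The rotation angle of $C^TC'$ is $\theta(C,C')\in[0,\pi]$, which is a metric on $SO(3)$. We write
$$\ell(\theta):=\sin^2(\min\{\theta,\pi/2\}).$$

## II. Classical Attitude Estimation

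Let $R=[r_1\ \cdots\ r_n]\in\mathbb R^{3\times n}$ contain the reference vectors. We assume throughout that $\operatorname{rank}R\ge2$. The measurements $B=[b_1\ \cdots\ b_n]$, which need not be unit vectors, satisfy
$$B=CR+\Delta,\qquad C\in SO(3).\tag{1}$$
If sensor $i$ has error $\beta_i$ and the true reference vector is $r_i+\rho_i$, the $i$th column of $\Delta$ is $\Delta_i=\beta_i+C\rho_i$.

For an $n\times n$ weight matrix $V\succeq0$, the Wahba estimate minimizes $\|B-CR\|_{V\otimes I_3}^2$. Equivalently,
$$\hat C_V(B)\in\arg\max_{C\in SO(3)}\langle C,BVR^T\rangle,\tag{2}$$
with ties broken by any measurable rule. This is a $4\times4$ eigenvalue problem [2]. Define
$$J(V):=\operatorname{tr}(RVR^T)I_3-RVR^T,\tag{3}$$
so that $\|D[u]R\|_{V\otimes I_3}^2=u^TJ(V)u$ for every $D\in SO(3)$.

**Lemma 1.** Let $D\in SO(3)$, $\|u\|=1$ and $\varphi\in[0,\pi/2]$. The rotations $C_\pm=D\exp(\pm\varphi[u])$ satisfy
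$$\theta(C_+,C_-)=2\varphi,\qquad C_+-C_-=2\sin\varphi\,D[u],\qquad \|C_+-C_-\|_F^2=8\sin^2\varphi.\tag{4}$$
Every pair of rotations has this form.

*Proof:* With $P=I_3-uu^T$, Rodrigues' formula reads $\exp(t[u])=I_3+\sin t\,[u]-(1-\cos t)P$, which gives (4). For a given pair, write $C_-^TC_+=\exp(2\varphi[u])$ and take $D=C_-\exp(\varphi[u])$. ■

The next bound is of the type obtained in [9], [10]. We include a proof because we need it for errors of any size.

**Lemma 2.** For every $B$ and every $C\in SO(3)$,
$$\lambda_{\min}(J(V))\,\ell\big(\theta(\hat C_V(B),C)\big)\le\|B-CR\|_{V\otimes I_3}^2.\tag{5}$$

*Proof:* Multiplying $B$ and $C$ on the left by $\hat C_V^T$, we may assume $\hat C_V=I_3$ and $C=\exp(\theta[u])$ with $\|u\|=1$. Put $A=BVR^T$, $G=RVR^T$ and $P=I_3-uu^T$. Optimality gives
$$\sin t\,\langle[u],A\rangle-(1-\cos t)\langle P,A\rangle\le0\quad\text{for all }t.$$
Hence $\langle[u],A\rangle=0$ and $\langle P,A\rangle\ge0$.

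Let $T=[u]$ if $\theta\le\pi/2$, and $T=\sin\theta\,[u]+\cos\theta\,P$ otherwise. In both cases $\langle T,A\rangle\le0$, $T^TT=P$, and the symmetric part of $C^TT$ is $\sqrt{\ell(\theta)}\,P$. Therefore
$$\operatorname{tr}(TRV\Delta^T)=\langle T,A\rangle-\operatorname{tr}(C^TTG)\le-\sqrt{\ell(\theta)}\operatorname{tr}(PG).$$
Since $\|TR\|_{V\otimes I_3}^2=\operatorname{tr}(PG)=u^TJ(V)u$, the Cauchy–Schwarz inequality gives (5). ■

Let $\Pi(M)$ denote a rotation nearest to $M\in\mathbb R^{3\times3}$ in the Frobenius norm. Taking $R=V=I_3$ in Lemma 2 gives $\ell(\theta(\Pi(M),C))\le\frac12\|M-C\|_F^2$.

## III. Robust Problem Description

### A. Uncertainty Model

An *error budget* is a compact convex set $\mathcal S$ of positive semidefinite $3n\times3n$ matrices that contains a positive definite matrix. A joint probability law of $(C,\Delta)$ is *admissible* if
$$\mathbb E[\operatorname{vec}(\Delta)\operatorname{vec}(\Delta)^T]\preceq S\quad\text{for some }S\in\mathcal S.\tag{6}$$
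Root-mean-square (RMS) limits for each sensor, or for each sensor axis, are examples. No independence or zero-mean assumption is made, and the expectation includes the attitude. In particular, any finite flight record whose time-averaged errors meet the budget defines an admissible law.

An estimator is any measurable map from $B$ to $SO(3)$. We seek to minimize its largest expected loss over admissible laws. Let $h(W):=\max_{S\in\mathcal S}\operatorname{tr}(WS)$, and define
$$\begin{aligned}\mathcal W&:=\{W\succeq0:\ \|D[u]R\|_W^2\ge1\ \text{ for all }D\in SO(3),\ \|u\|=1\},\\ s^2&:=\min_{W\in\mathcal W}h(W).\end{aligned}\tag{7}$$
The set $\mathcal W$ is closed and convex, and it is nonempty because $[u]R\ne0$. Since $\mathcal S$ has a positive definite element, the minimum is attained and $s>0$.

### B. A Robust Estimator

For $W\in\mathcal W$, define
$$M_W(B):=\arg\min_{M\in\mathbb R^{3\times3}}\ \max_{C\in SO(3)}\Big\{\tfrac12\|M-C\|_F^2-\|B-CR\|_W^2\Big\}.\tag{8}$$
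The objective is strongly convex in $M$, so the minimizer is unique and continuous in $B$. The inner problem looks for an attitude that is far from the estimate but explains the data well. The following proof is Kirszbraun's one-point extension argument.

**Lemma 3.** For every $W\in\mathcal W$, every $B$ and every $C\in SO(3)$,
$$\ell\big(\theta(\Pi(M_W(B)),C)\big)\le\tfrac12\|M_W(B)-C\|_F^2\le\|B-CR\|_W^2.\tag{9}$$

*Proof:* Only the second inequality remains to be shown. By Lemma 1, all rotations $C,C'$ satisfy $\frac12\|C-C'\|_F^2\le\|(C-C')R\|_W^2$.

Let $M=M_W(B)$, and let $v$ be the optimal value in (8). The subdifferential of the objective at $M$ is the convex hull of the matrices $M-C$ with $C$ attaining the maximum. It contains zero, so $M=\sum_kp_kC_k$ is a finite convex combination of such rotations. The variance identity, used twice, gives
$$\begin{aligned}\tfrac12\sum_kp_k\|M-C_k\|_F^2&=\tfrac14\sum_{j,k}p_jp_k\|C_j-C_k\|_F^2\le\tfrac12\sum_{j,k}p_jp_k\|(C_j-C_k)R\|_W^2\\&=\sum_kp_k\|MR-C_kR\|_W^2\le\sum_kp_k\|B-C_kR\|_W^2.\end{aligned}$$
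The first expression minus the last equals $v$. Hence $v\le0$. ■

### C. The Minimax Risk

The least favorable errors are obtained by duality.

**Lemma 4.** There are finitely many probabilities $p_k$, rotations $D_k$ and unit vectors $u_k$, and a matrix $S\in\mathcal S$, such that
$$s^2\sum_kp_k\operatorname{vec}(D_k[u_k]R)\operatorname{vec}(D_k[u_k]R)^T\preceq S.\tag{10}$$

*Proof:* Let $\mathcal K$ be the convex hull of all matrices $\operatorname{vec}(D[u]R)\operatorname{vec}(D[u]R)^T$ with $D\in SO(3)$ and $\|u\|=1$. It is compact. If the claim fails, $s^2\mathcal K$ is disjoint from the closed convex set $\{S-Q:S\in\mathcal S,\ Q\succeq0\}$. Strict separation gives a symmetric $W$ with
$$\sup_{S\in\mathcal S,\,Q\succeq0}\operatorname{tr}(W(S-Q))<s^2m,\qquad m:=\min_{K\in\mathcal K}\operatorname{tr}(WK).$$
The supremum is finite, so $W\succeq0$ and $0\le h(W)<s^2m$. Then $W/m\in\mathcal W$ has cost below $s^2$, contradicting (7). ■

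We can now state the main result. Each supremum below is over all admissible laws.

**Theorem 1.** Let $\mathcal S$ be any error budget, and let $W$ be optimal in (7).

1) If $s\le1/\sqrt2$, then
$$\min_{\hat C}\ \sup\ \mathbb E\,\ell\big(\theta(\hat C(B),C)\big)=s^2.$$
2) If $s\le\sin9^\circ$, then
$$\min_{\hat C}\ \sup\ \mathbb E\,\theta(\hat C(B),C)=\arcsin s.$$
3) If $s\le1$ and estimates may be arbitrary $3\times3$ matrices, then
$$\min_{M}\ \sup\ \mathbb E\,\tfrac12\|M(B)-C\|_F^2=s^2.$$

The estimator $\Pi(M_W(B))$ attains the minima in 1) and 2), and $M_W(B)$ attains the minimum in 3).

*Proof:* *Upper bounds.* Put $v=\|\Delta\|_W^2$. Every admissible law has $\mathbb Ev\le h(W)=s^2$, so (9) gives the upper bounds in 1) and 3).

For 2), let $\varphi=\arcsin s$. By (9), the error angle is at most $g(v)$, where $g(v)=\arcsin\sqrt v$ for $v<1$ and $g(v)=\pi$ otherwise. The tangent to $g$ at $s^2$ is the increasing function
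$$\tau(v)=\varphi+\frac{v-s^2}{\sin2\varphi},\qquad\text{with}\quad\tau(1)=\varphi+\tfrac12\cot\varphi\ge\tfrac12\cot9^\circ>\pi.$$
The function $g$ is concave on $[0,\frac12]$, so $\tau\ge g$ there. It is convex on $[\frac12,1)$, and $\tau$ dominates it at both ends of that interval. Thus $\tau\ge g$ on $[0,\infty)$, and $\mathbb E\theta\le\tau(\mathbb Ev)\le\varphi$.

*Lower bounds.* Again let $\varphi=\arcsin s$. Draw $k$ with the probabilities of Lemma 4, draw an independent fair sign, and set
$$C=C_{k,\pm}:=D_k\exp(\pm\varphi[u_k]),\qquad B=\tfrac12(C_{k,+}+C_{k,-})R.$$
By (4), $\Delta=\mp sD_k[u_k]R$, so this law is admissible by (10). The data do not depend on the sign. For each $k$, the two possible error angles of any estimator therefore satisfy $\theta_++\theta_-\ge2\varphi$. This proves 2).

For 1), we have $2\varphi\le\pi/2$. Since $\ell$ is nondecreasing, we may decrease $\theta_\pm$ until their sum is $2\varphi$. Then
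$$\ell(\theta_+)+\ell(\theta_-)=1-\cos2\varphi\,\cos(\theta_+-\theta_-)\ge2s^2.$$
For 3), every matrix $M$ satisfies
$$\|M-C_{k,+}\|_F^2+\|M-C_{k,-}\|_F^2\ge\tfrac12\|C_{k,+}-C_{k,-}\|_F^2=4s^2.$$
Averaging over the sign and $k$ completes the proof. ■

**Remark 1.** The same argument solves the problem with one hard ellipsoidal bound $\|\Delta\|_{W_0}\le1$. Suppose $m:=\min_{D,\|u\|=1}\|D[u]R\|_{W_0}>1$. Lemma 3 with $W=W_0/m^2$ guarantees an error of at most $\arcsin(1/m)$. The pair $C_\pm$ built from a minimizing $(D,u)$, with $\sin\varphi=1/m$, shows that no estimator guarantees less.

## IV. Semidefinite Programs for the Robust Estimation Problem

Problems (7) and (8) are convex, but each involves all rotations. We now reduce them to finite form in two cases.

### A. Rotation-Invariant Budgets

Let $\mathcal G$ be a compact convex set of positive semidefinite $n\times n$ matrices that contains a positive definite one. A *rotation-invariant budget* requires
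$$\mathbb E[\Delta^T\Delta]\preceq\Gamma\quad\text{for some }\Gamma\in\mathcal G.$$
This is (6) with $\mathcal S$ the set of all $S\succeq0$ whose matrix of $3\times3$ block traces is dominated by an element of $\mathcal G$. It restricts the sizes and correlations of the errors, but not their directions.

**Theorem 2.** For a rotation-invariant budget,
$$\begin{aligned}s^2&=\min\Big\{\max_{\Gamma\in\mathcal G}\operatorname{tr}(V\Gamma):\ V\succeq0,\ J(V)\succeq I_3\Big\}\\&=\max\big\{\operatorname{tr}Y:\ Y\succeq0,\ \Gamma\in\mathcal G,\ R^T(\operatorname{tr}(Y)I_3-Y)R\preceq\Gamma\big\}.\end{aligned}\tag{11}$$
For any optimal $V$, the Wahba estimator $\hat C_V$ attains the minima in parts 1) and 2) of Theorem 1, in their respective ranges.

In particular, consider the bounds $\mathbb E\|\Delta_i\|^2\le\gamma_i^2$ with $\gamma_i>0$, and let $J_i:=\|r_i\|^2I_3-r_ir_i^T$. Then
$$s^2=\min\Big\{\sum_iw_i\gamma_i^2:\ w\ge0,\ \sum_iw_iJ_i\succeq I_3\Big\},\tag{12}$$
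$$s^2=\max\big\{\operatorname{tr}Y:\ Y\succeq0,\ \operatorname{tr}(J_iY)\le\gamma_i^2,\ i=1,\dots,n\big\},\tag{13}$$
and $V=\operatorname{diag}(w)$ is optimal for any solution $w$ of (12).

*Proof:* We have $V\otimes I_3\in\mathcal W$ exactly when $V\succeq0$ and $J(V)\succeq I_3$. Its cost is $\max_{\Gamma\in\mathcal G}\operatorname{tr}(V\Gamma)$.

Given $W\in\mathcal W$, average $(I_n\otimes O)^TW(I_n\otimes O)$ over uniform $O\in SO(3)$. Each $3\times3$ block becomes a multiple of $I_3$, so the average has the form $V\otimes I_3$. Both $\mathcal W$ and $h$ are convex and invariant under these transformations. The average is therefore feasible and costs no more than $W$. This proves the first equality in (11).

For feasible $V$ and $(Y,\Gamma)$,
$$\operatorname{tr}Y\le\operatorname{tr}(YJ(V))=\operatorname{tr}\big(VR^T(\operatorname{tr}(Y)I_3-Y)R\big)\le\operatorname{tr}(V\Gamma).$$
Taking block traces in (10) shows that $Y=s^2\sum_kp_ku_ku_k^T$ is feasible. This proves the second equality.

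Lemma 2 gives $\ell(\theta(\hat C_V,C))\le\|\Delta\|_{V\otimes I_3}^2$. This is the only property of the estimator used for the upper bounds in parts 1) and 2) of Theorem 1.

Finally, take $\mathcal G=\{\Gamma\succeq0:\Gamma_{ii}\le\gamma_i^2\}$. The maximum in (11) becomes (13), whose conic dual is (12). Both programs are strictly feasible, so their values agree and are attained. The matrix $\operatorname{diag}(w)$ has cost $\sum_iw_i\gamma_i^2$ in (11). ■

The weights do not depend on the measurements. Once they are known, the online cost is that of the classical algorithm. Some solution of (12) has at most six nonzero weights: fix the six independent entries of an optimal $\sum_iw_iJ_i$, and take a basic optimal solution of the remaining linear program.

**Remark 2.** Separate RMS bounds $\gamma_{bi}$ on $\|\beta_i\|$ and $\gamma_{ri}$ on $\|\rho_i\|$ are equivalent to the bound $\gamma_i=\gamma_{bi}+\gamma_{ri}$. One direction is Minkowski's inequality. For the other, split $\Delta_i$ proportionally between $\beta_i$ and $C\rho_i$. Theorem 2 is therefore exact with errors in both frames.

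### B. Effect of a Regularization Term

In [3], a term $\eta q_4^2$ is added to the objective, where $q_4$ is the scalar part of the attitude quaternion. It draws the estimate toward the identity, and the choice of $\eta$ is left open. For our criterion, the next result shows that only the two extreme choices are needed.

**Corollary 1.** Suppose the budget is rotation-invariant, and it is also known that $\theta(C,I_3)\le\alpha\le\pi/4$. The minimax value of $\mathbb E\ell(\theta)$ is then $\min\{s^2,\sin^2\alpha\}$. It is attained either by $\hat C_V$ of Theorem 2 or by the constant estimate $I_3$.

*Proof:* The two estimators give the upper bound. For the lower bound, use the law in the proof of Theorem 1 with $D_k=I_3$ and $\sin\varphi=\min\{s,\sin\alpha\}$. It is admissible because $\Delta^T\Delta$ does not depend on $D_k$, and it satisfies $\theta(C,I_3)=\varphi\le\alpha$. ■

### C. Two Vectors with an Arbitrary Budget

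Let $n=2$, and write $R=O[e_1\ e_2]L$ with $O\in SO(3)$ and $L$ invertible. Replace $B$ by $BL^{-1}$ and $C$ by $CO$, and transform the budget accordingly. We may thus assume $R=[e_1\ e_2]$. Define
$$H(\omega):=\begin{bmatrix}I_3&-[\omega]\\ [\omega]&I_3\end{bmatrix},\qquad\omega\in\mathbb R^3,$$
which is positive definite exactly when $\|\omega\|<1$.

Let $\mathcal C$ be the linear map sending $qq^T$ to the rotation with unit quaternion $q$. The convex hull of $SO(3)$ is $\{\mathcal C(Z):Z\succeq0,\ \operatorname{tr}Z=1\}$, with $Z$ of size $4\times4$ [4]. We use two further published results.

- *Calderón [20]:* A nonnegative real biquadratic form on $\mathbb R^2\times\mathbb R^m$ is a sum of squares of bilinear forms.
- *Sturm and Zhang [21]:* If $Z\succeq0$, $\operatorname{tr}Z=1$ and $A$ is symmetric, then $Z$ is a convex combination of matrices $qq^T$ with $\|q\|=1$ and $q^TAq=\operatorname{tr}(AZ)$.

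Our use of the second is an instance of the hidden convexity studied in [5].

**Theorem 3.** For $R=[e_1\ e_2]$ and any error budget,
$$s^2=\min_{\|\omega\|<1}h(H(\omega)^{-1})=\min_{W,\omega}\Big\{h(W):\begin{bmatrix}W&I_6\\I_6&H(\omega)\end{bmatrix}\succeq0\Big\}.\tag{14}$$
Let $\omega$ be optimal and $W=H(\omega)^{-1}$. Then $M_W(B)$ is the unique minimizer of the convex quadratic $f(X)+\frac12\|X\|_F^2$ over the convex hull of $SO(3)$, where
$$f(X):=\frac{(1-\omega^TXe_3)^2}{1-\|\omega\|^2}-2\operatorname{vec}(B)^TW\operatorname{vec}(XR).\tag{15}$$

*Proof:* The matrix $F=D[u]R$ satisfies $F^TF=I_2-\bar u\bar u^T$, where $\bar u=(u_1,u_2)^T$. Every $3\times2$ matrix of spectral norm one has a Gram matrix of this form. Two $3\times2$ matrices with the same Gram matrix differ by a rotation on the left. Hence the matrices $D[u]R$ are exactly those with $\|F\|_2=1$.

Now $\|F\|_2$ is the maximum of $(v\otimes a)^T\operatorname{vec}F$ over unit $v\in\mathbb R^2$ and $a\in\mathbb R^3$. Therefore $W\in\mathcal W$ exactly when $W\succ0$ and
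$$(v\otimes a)^T(I_6-W^{-1})(v\otimes a)\ge0\quad\text{for all }v,a.$$
A symmetric matrix whose quadratic form vanishes on all $v\otimes a$ has zero diagonal blocks and skew-symmetric off-diagonal blocks. These are precisely the matrices $H(\omega)-I_6$. By Calderón's theorem, $W\in\mathcal W$ exactly when $0\prec W^{-1}\preceq H(\omega)$ for some $\omega$. Monotonicity of $h$ and a Schur complement give (14).

Appendix A shows that every rotation satisfies
$$\|CR\|_W^2=1+\frac{(1-\omega^TCe_3)^2}{1-\|\omega\|^2}.\tag{16}$$
Thus $\|B-CR\|_W^2-f(C)$ is constant on $SO(3)$.

Let $X^*$ be the minimizer in the statement. By the first-order condition, it also minimizes $f(X)+\langle X^*,X\rangle$ over the convex hull. The Sturm–Zhang decomposition gives $X^*=\sum_kp_kC_k$, with $p_k>0$, $C_k\in SO(3)$ and $\omega^TC_ke_3=\omega^TX^*e_3$. It follows that $f(X^*)=\sum_kp_kf(C_k)$, so each $C_k$ minimizes $f(X)+\langle X^*,X\rangle$ as well.

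Since $\|C\|_F^2=3$ on $SO(3)$, each $C_k$ attains the inner maximum in (8) at $M=X^*$. The relation $\sum_kp_k(X^*-C_k)=0$ is then the optimality condition for (8). ■

No rank condition is imposed on the solution. Rounding by $\Pi$ retains the guarantee (9) in every case.

**Corollary 2.** Let $r_1,r_2$ be unit vectors with $c=|r_1^Tr_2|<1$. Suppose the $j$th component of $\Delta_i$ has RMS value at most $\gamma_{ij}>0$. Then
$$s^2=\sum_{j=1}^3\frac{\gamma_{1j}^2+\gamma_{2j}^2+2c\gamma_{1j}\gamma_{2j}}{1-c^2},$$
and $\hat C_V$ with $V=(R^TR)^{-1}$ is minimax in parts 1) and 2) of Theorem 1.

*Proof:* The budget is invariant under the four diagonal rotations $O$. The convex function $h(H(\omega)^{-1})$ is therefore invariant under $\omega\mapsto O\omega$, and averaging shows that $\omega=0$ is optimal. In the original coordinates this is $W=(R^TR)^{-1}\otimes I_3$. Maximizing over the correlation on each axis gives the formula. Since $J(V)\succeq I_3$, Lemma 2 applies. ■

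## V. Relaxation Gap for Norm-Bounded Errors

We now require $\|\Delta_i\|\le\gamma_i$ at every measurement, and define
$$\theta^*:=\inf_{\hat C}\ \sup\big\{\theta(\hat C(CR+\Delta),C):\ C\in SO(3),\ \|\Delta_i\|\le\gamma_i\text{ for all }i\big\}.$$
The RMS bounds of Theorem 2 are a relaxation of this model. To bound the gap, we need several distant attitudes that fit a single data set. The next lemma, proved in Appendix B, constructs them from a triangle, as suggested by the extremal case of Jung's theorem in the plane.

**Lemma 5.** Let $Y\succeq0$ be a $3\times3$ matrix with $\operatorname{tr}Y=s^2\in(0,1]$, and put $N=s^2I_3-Y$. There are at most three rotations $C_k$ such that:

1) for every $r\in\mathbb R^3$, the points $C_kr$ lie in a ball of radius $\sqrt{r^TNr}$;
2) every rotation $\hat C$ satisfies $\max_k\theta(\hat C,C_k)\ge2\arcsin(s/\sqrt6)$.

**Theorem 4.** Let $w$ solve (12), and suppose $s<1$. Let $\theta_w$ be the worst-case error of Wahba's estimator with weights $w$ under the bounds $\|\Delta_i\|\le\gamma_i$. Then
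$$2\arcsin(s/\sqrt6)\le\theta^*\le\theta_w\le\arcsin s.\tag{17}$$
If (13) has a solution of rank one, then $\theta^*=\theta_w=\arcsin s$. This always holds for $n=2$. For two unit vectors with $c=|r_1^Tr_2|$,
$$s^2=\frac{\gamma_1^2+\gamma_2^2+2c\gamma_1\gamma_2}{1-c^2}.\tag{18}$$

*Proof:* Lemma 2 gives $\ell(\theta)\le\sum_iw_i\gamma_i^2=s^2<1$, which proves the upper bound.

Apply Lemma 5 to a solution $Y$ of (13). We have $r_i^TNr_i=\operatorname{tr}(J_iY)\le\gamma_i^2$. Let $b_i$ be the center of the ball obtained for $r=r_i$. Every $C_k$ is consistent with these data, which proves the lower bound.

Suppose $Y=xx^T$ is optimal. Take $C_\pm$ from Lemma 1 with $x=u\sin\varphi$ and any $D$, and let $B=\frac12(C_++C_-)R$. The errors $\mp D(x\times r_i)$ have norm at most $\gamma_i$. Hence $\theta^*\ge\varphi=\arcsin s$.

For $n=2$, rescale the measurements and change a sign if necessary, so that the $r_i$ are unit vectors with $r_1^Tr_2=c$. The matrix $V=(R^TR)^{-1}$ is feasible in (11), and its cost is the right side of (18). The vector
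$$x=\frac{\gamma_2r_1+\gamma_1r_2}{\sqrt{1-c^2}}$$
satisfies $\|x\times r_i\|=\gamma_i$, and $\|x\|^2$ has that same value. Thus $xx^T$ solves (13). ■

By (17),
$$\frac{\theta_w}{\theta^*}\le\sqrt{\frac32}\,\frac{\arcsin s}{s}.$$
This is below $1.25$ whenever $\arcsin s\le20^\circ$, whatever the number of sensors and their geometry. We next apply the theorem to the interval model of [3].

**Corollary 3.** Suppose $\|\beta_i\|_\infty\le\gamma_{bi}$ and $\|\rho_i\|_\infty\le\gamma_{ri}$. Solve (12) with $\gamma_i=\sqrt3(\gamma_{bi}+\gamma_{ri})>0$, and assume $s<1$.

1) The resulting Wahba estimator has error at most $\arcsin s$, and no estimator guarantees less than $2\arcsin(s/\sqrt{18})$.
2) If $n=2$, no estimator guarantees less than $\arcsin s'$, where $s'$ is computed from $\gamma_i'=\sqrt3\gamma_{bi}+\gamma_{ri}$. In particular, the Wahba estimator is exactly optimal when $\gamma_{r1}=\gamma_{r2}=0$.

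*Proof:* For every $C$, the possible values of $\beta_i+C\rho_i$ lie in the ball of radius $\gamma_i$ and include the ball of radius $\gamma_i/\sqrt3$. Part 1) follows from (17).

For part 2), use the rank-one construction above with the bounds $\gamma_i'$. Both vectors $x\times r_i$ are parallel to $r_1\times r_2$. Choose $D$ to map this direction to that of $(1,1,1)^T$. Each error then splits into a vertex $\beta_i$ of the sensor box and a remainder $C\rho_i$ of length $\gamma_{ri}$. ■

## VI. Examples

### A. A Two-Sensor Geometry

The reference vectors in equation (28) of [3] are about $20.4^\circ$ apart. For equal Euclidean bounds $\gamma$, formula (18) gives $s\approx5.65\gamma$. With exact references and a bound of $0.01$ on each sensor axis, Corollary 3 shows that the best possible guarantee is about $5.6^\circ$.

The 30% bounds used in [3] allow every error of norm at most $0.3$, which gives $s>1$ for this pair. The two-point construction is then feasible with $\varphi=\pi/2$. Without prior knowledge of the attitude, no estimator can guarantee an error below $90^\circ$ for this geometry.

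### B. Effect of the Weights

The customary choice $w_i=\gamma_i^{-2}$ can lose an arbitrarily large factor. Measure each of $e_1,e_2$ once with hard bound $\gamma$, and $m$ more times with bound $\gamma\sqrt m$. Assume $\gamma(1+\sqrt m)<\sqrt2$. The weights from (12) guarantee an error of at most $\arcsin(\sqrt2\gamma)$.

With the customary weights, the estimate depends only on one weighted average for each direction. The error of each average ranges over a ball of radius $\gamma(1+\sqrt m)/2$. By Theorem 4, the worst-case attitude error is at least $\arcsin\big(\gamma(1+\sqrt m)/\sqrt2\big)$. The loss is thus a factor of at least $(1+\sqrt m)/2$.

## VII. Conclusion

The minimax attitude error was determined exactly for arbitrary convex second-moment budgets, over explicit ranges of the error level. For rotation-invariant budgets, it is attained by Wahba's estimator with suitable weights. For two vectors and any budget, the optimal estimate comes from a small convex program with no rank condition. Under hard Euclidean bounds with $s<1$, the weighted Wahba estimator is optimal for two vectors, and within $\sqrt{3/2}\,\arcsin(s)/s$ of optimal for any number.

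Three questions remain open here. For $n\ge3$ and budgets that are not rotation-invariant, we have no finite semidefinite form of (7) and (8). We do not know whether the constant in (17) is best possible. Finally, for boxes in both frames, Corollary 3 brackets the optimal error but does not determine it.

## Appendix A: Derivation of (16)

Identify a $3\times2$ matrix with the complex vector whose real and imaginary parts are its columns. Then $H(\omega)$ acts as $I_3+K$, where $K=\mathrm i[\omega]$ is Hermitian. With $\kappa=\|\omega\|$, we have $K^2=\kappa^2I_3-\omega\omega^T$ and $K^3=\kappa^2K$. Hence
$$(I_3+K)^{-1}=I_3+\frac{K^2-K}{1-\kappa^2}.$$
Let $\xi=Ce_1+\mathrm iCe_2$ and $z=\omega^TCe_3$. The columns of $C$ form a right-handed orthonormal basis, so
$$\xi^*\xi=2,\qquad \xi^*K\xi=2z,\qquad \xi^*K^2\xi=\kappa^2+z^2.$$
Therefore
$$\|CR\|_W^2=2+\frac{\kappa^2+z^2-2z}{1-\kappa^2}=1+\frac{(1-z)^2}{1-\kappa^2}.$$

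## Appendix B: Proof of Lemma 5

Rotate the reference coordinates so that $N=\operatorname{diag}(m_1,m_2,m_3)$ with $0\le m_1\le m_2\le m_3\le s^2$. Put $t=\frac13\operatorname{tr}N=\frac23s^2$.

If $m_2\ge t$, take the two rotations $\exp(\pm\varphi[e_1])$ with $\sin\varphi=\sqrt t$. The squared distance of each image of $r$ from their midpoint is $t\|e_1\times r\|^2\le r^TNr$. Also $\varphi\ge2\arcsin(\sqrt t/2)=2\arcsin(s/\sqrt6)$. Both claims follow.

Now suppose $m_2<t$, and let $\nu_j=m_j/t$. There is a $\delta\in[0,\frac12)$ such that
$$\nu_1+\nu_2=\tfrac32+\delta,\qquad\nu_3=\tfrac32-\delta,\qquad\tfrac12+\delta<\nu_1\le\nu_2<1.$$
For $y\in\mathbb R^2$, write $Q(y)=\nu_1y_1^2+\nu_2y_2^2$.

*Step 1: A planar triangle.* Consider the triangle with vertices $(0,\pm\sqrt{\nu_2})$ and $(\sqrt{3\nu_1},0)$. It is acute because $3\nu_1>\nu_2$. Each of its half-edge vectors is $\operatorname{diag}(\sqrt{\nu_1},\sqrt{\nu_2})$ times a unit vector. Its squared circumradius is
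$$\frac{(3\nu_1+\nu_2)^2}{12\nu_1}=\frac23(\nu_1+\nu_2)+\frac{(\nu_2-\nu_1)^2}{12\nu_1}\ge\frac{3+2\delta}{3}.$$
Translate and scale it so that its vertices $g_1,g_2,g_3$ are unit vectors. Their convex hull contains the origin.

For a given $y$, let $h_k=g_k^Ty$, and let $\mu$ be the midpoint of $[\min_kh_k,\max_kh_k]$. This interval contains zero and lies in $[-\|y\|,\|y\|]$. Together with the description of the half-edges, this gives
$$|\mu|\le\tfrac12\|y\|,\qquad(h_k-\mu)^2\le\frac{3Q(y)}{3+2\delta}.\tag{19}$$

*Step 2: The rotations.* Set $\varepsilon=t/4=s^2/6$ and $\sigma=2\sqrt{\varepsilon(1-\varepsilon)}$, so that $t=\sigma^2+4\varepsilon^2$. Define the half-turns
$$C_k=2a_ka_k^T-I_3,\qquad a_k=\big(\sqrt\varepsilon\,g_k,\ \sqrt{1-\varepsilon}\big)\in\mathbb R^3.$$
Choose probabilities $p_k$ with $\sum_kp_kg_k=0$. The matrix $\sum_kp_ka_ka_k^T$ is block diagonal, and its largest eigenvalue is $1-\varepsilon$.

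The quaternion of $C_k$ is $(a_k,0)$. If $\hat C$ has a unit quaternion with vector part $\mathbf q$, then $\cos^2(\theta(\hat C,C_k)/2)=(\mathbf q^Ta_k)^2$. The weighted average of these numbers is at most $1-\varepsilon$. Thus $\sin^2(\theta(\hat C,C_k)/2)\ge s^2/6$ for some $k$, which is claim 2).

*Step 3: The enclosing ball.* For $r=(y,z)\in\mathbb R^2\times\mathbb R$,
$$C_kr+r=\big((2\varepsilon h_k+\sigma z)g_k,\ \ \sigma h_k+2(1-\varepsilon)z\big).$$
Define the center $b$ by
$$b+r=\big(\varepsilon y,\ \ \sigma\mu+\varepsilon z+2(1-\varepsilon)z\big).$$
The first two coordinates contribute $2\varepsilon\sigma h_kz+\sigma^2z^2+\varepsilon^2\|y\|^2$ to $\|C_kr-b\|^2$. The third contributes $(\sigma(h_k-\mu)-\varepsilon z)^2$. Adding them,
$$\|C_kr-b\|^2=\sigma^2(h_k-\mu)^2+\sigma^2z^2+\varepsilon^2(\|y\|^2+z^2)+2\varepsilon\sigma\mu z.$$
We have $r^TNr=tQ(y)+t\nu_3z^2$. Using (19), and then $Q(y)\ge(\frac12+\delta)\|y\|^2$, we obtain
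$$\begin{aligned}r^TNr-\|C_kr-b\|^2&\ge\Big(4\varepsilon^2+\frac{2\delta\sigma^2}{3+2\delta}\Big)Q(y)-\varepsilon^2\|y\|^2+(t\nu_3-\sigma^2-\varepsilon^2)z^2-\varepsilon\sigma\|y\||z|\\&\ge\big(\varepsilon^2+\tfrac13\delta\sigma^2\big)\|y\|^2+\big(3\varepsilon^2+(\tfrac12-\delta)\sigma^2\big)z^2-\varepsilon\sigma\|y\||z|.\end{aligned}$$
The coefficients of $\|y\|^2$ and $z^2$ are positive. Their product is at least
$$(\tfrac12-\delta)\varepsilon^2\sigma^2+\delta\varepsilon^2\sigma^2=\tfrac12\varepsilon^2\sigma^2>(\varepsilon\sigma/2)^2.$$
The last quadratic form is therefore nonnegative, which proves claim 1). ■
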